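\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathsf{id}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Sharp Asymptotics for the Control of Drawdowns via Reinsurance
under Frequent Random Inspection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
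We study the diffusion risk model of Dudziak and Schmidli, in which the
drawdown is inspected, and a proportional reinsurance treaty is revised, at the
epochs of a renewal process. The cost is the expected discounted number of
inspections that find the drawdown above a level $d$. Let the inter-observation
times be distributed as $h\tau$, where $\tau$ has mean one and is bounded or has
a rapidly varying tail. As $h\to0$, we expand the normalised value function
around its continuous time counterpart. The expansion has a $\sqrt h$ term,
whose coefficient is determined by a corrector equation and may vanish, and an
explicit term of order at least $h\log(1/h)$. We give a feedback strategy that
attains the expansion. For Poissonian observations, the error has exact order
$\sqrt h$ if the continuous time strategy buys reinsurance at the level $d$, and
exact order $h\log^2(1/h)$ otherwise. For deterministic observations and
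sufficiently expensive reinsurance, it has exact order $h\log(1/h)$.
\end{abstract}

\medskip
\noindent Classification: MSC: Primary 93E20; secondary 91G05, 60K05, 60J60.

\section{Introduction}

\subsection{Problem Formulation}

The drawdown of a surplus process is the amount by which it lies below its
running maximum. An insurer who wants a stable surplus can use reinsurance to
keep this amount below a level $d$. Brinker and Schmidli \cite{BS} minimised the
discounted time spent above $d$ when the treaty can be changed continuously.
Dudziak and Schmidli \cite{DS} allowed inspections and changes of the treaty
only at the epochs of a renewal process. Their main result is that the value
function is the unique bounded solution to a dynamic programming equation, and
that a minimiser in this equation yields an optimal feedback strategy. Both
objects are given implicitly. The computations in \cite{DS} suggest that they
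approach the solution of \cite{BS} when inspections become frequent, but this is
not proved there. In this paper, we solve the equation asymptotically for
inter-observation times that are bounded or have a rapidly varying tail. We
prove the convergence of the value function, find the first two correction
terms, and construct a strategy that is optimal to the same precision.

For general controlled diffusions, the error caused by piecewise constant
controls on a grid of mesh $h$ was bounded by $O(h^{1/6})$ in \cite{Krylov} and
by $O(h^{1/4})$ in \cite{JPR}, where $O(h)$ is also obtained under smoothness
assumptions. Exact first order coefficients are known for jump processes with
finitely many states \cite{ZO}, and expansions for portfolio choice at random
trading times are studied in \cite{Mats}. These results do not cover the present
model. Its cost is discontinuous, its state is reflected, and the optimal
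volatility vanishes at the reflecting boundary. Our $\sqrt h$ term is a
controlled relative of the continuity correction for discretely monitored
barriers \cite{BGK}. The use of correctors and perturbed test functions is
borrowed from homogenisation \cite{LPV,Evans}; see \cite{ST} for an application
to control problems with small frictions.

Fix $\theta>\eta>0$ and $\sigma,r,d>0$, and put $\kappa=\theta-\eta$ and
$\beta=\theta/\sigma$. Let $W$ be a standard Brownian motion. The inspection
times $0=T_0<T_1<\cdots$ form a renewal process independent of $W$. A strategy
$B$ is a process with values in $[0,1]$, adapted to the filtration generated by
$W$ and the renewal process, and constant on each interval $[T_k,T_{k+1})$. For
an initial drawdown $z\ge0$, the gain $X$, the increase $L$ of the running
maximum and the drawdown $\Delta$ are
\[
X_t=\int_0^t(\theta B_u-\kappa)\dd u+\int_0^t\sigma B_u\dd W_u,\qquad
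L_t=\Bigl(\sup_{u\le t}X_u-z\Bigr)^+,\qquad \Delta_z^B(t)=z-X_t+L_t .
\]
We write $\Delta_z^b$ if $B\equiv b$. We let $T_1$ have the distribution of
$h\tau$, and assume throughout:
\begin{itemize}
\item[(A)] $\tau>0$ and $\E[\tau]=1$. Either $\tau$ is bounded, or
$\Prob[\tau>ut]/\Prob[\tau>t]\to0$ as $t\to\infty$ for every $u>1$.
\end{itemize}
This includes deterministic, exponential, gamma, Weibull and lognormal times,
but not power tails. All moments of $\tau$ are finite, and we put
$m_2=\E[\tau^2]$. The cost of a strategy and the value function are
\[
v_h^B(z)=\E\Bigl[\sum_{k=0}^\infty\e^{-rT_k}\one_{\{\Delta_z^B(T_k)>d\}}\Bigr],
\qquad v_h(z)=\inf_Bv_h^B(z).
\]
For bounded measurable $f$, define
\[
\D^bf(z)=\one_{\{z>d\}}+h^{-1}\bigl(\E[\e^{-rT_1}f(\Delta_z^b(T_1))]-f(z)\bigr).
\]
In this notation, the dynamic programming equation of \cite{DS} is
$\inf_b\D^b(hv_h)=0$. Our main result, Theorem~\ref{thm:main}, states that under
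(A), uniformly in $z$,
\[
hv_h(z)=V(z)+\sqrt h\,K\,G(z)
+\kappa h\Bigl(x_*Q_h^2+\frac{m_2}2\log\frac1h\Bigr)\psi(z)+o(hQ_h^2).
\]
Here $V$ is the value function of \cite{BS}, the functions $G,\psi>0$ are
explicit, and $x_*\approx0.591$ does not depend on the model. The number $Q_h$
is determined asymptotically by $\E[(|W_\tau|-Q_h)^+]=\sqrt h$, and $K$ is the
constant in a corrector equation at the level $d$.

Section~\ref{sec:dp} introduces these objects and derives the theorem from the
existence of suitable test functions. The test functions are constructed in
Section~\ref{sec:test}. Section~\ref{sec:scen} treats Poissonian and
deterministic observations. Three auxiliary lemmas are proved in the appendix.

We write $\br x=\sqrt{1+x^2}$. The letter $C$ denotes positive constants
independent of $h$, the state and the retention level, and the symbols
$O,o,\asymp$ are uniform in the state and the retention level. The parameter $h$
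is always sufficiently small. A bound with an exponent $N$ holds for every $N$,
with a constant depending on $N$.

\section{Dynamic Programming for Frequent Inspections}\label{sec:dp}

\subsection{First Results}

We begin with the solution of \cite{BS}, in a form suited to perturbation. Let
$\A^bf=(\kappa-\theta b)f'+\frac12\sigma^2b^2f''-rf$. Let $y$ be the increasing
solution to
\begin{equation}\label{eq:y}
(y^2)'=\beta^2\kappa-(\beta^2+2r)y,\qquad y(0)=0,
\end{equation}
that is, the inverse of
$u\mapsto\int_0^u2t\,(\beta^2\kappa-(\beta^2+2r)t)^{-1}\dd t$. Then $y<\kappa$,
the function $y^2$ is concave, and $y(z)\le\beta\sqrt{\kappa z}$. Moreover,
$y(z)=\hat y(\sqrt z)$, where $\hat y$ is analytic in a neighbourhood of
$[0,\infty)$, $\hat y'>0$ and $\hat y'(0)=\beta\sqrt\kappa$. Put
\[
z_0=\inf\{z:y(z)=\theta/2\},\qquad \hat b=\min\{2y/\theta,1\}.
\]
We have $z_0<\infty$ if and only if $\theta^2-2\eta\theta>2r\sigma^2$. Define
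\[
\phi(z)=\exp\Bigl\{\int_0^z\frac{r}{\kappa-y(u)}\dd u\Bigr\},\qquad z\le z_0,
\]
and continue $\phi$ beyond $z_0$ as a $C^1$ function solving $\A^1\phi=0$. With
$\lambda=(\sqrt{\eta^2+2r\sigma^2}-\eta)/\sigma^2$ and
$\omega=\lambda\phi+\phi'$, let
\[
V(z)=\frac{\lambda\phi(z)}{r\omega(d)}\quad(z\le d),\qquad
V(z)=\frac1r-\frac{\phi'(d)}{r\omega(d)}\e^{-\lambda(z-d)}\quad(z>d).
\]
This $C^1$ function is the value function in continuous time. The optimal
feedback is $\tilde b=\hat b$ on $[0,d]$ and $\tilde b=1$ on $(d,\infty)$. We
also need
\begin{align*}
G(z)&=\frac{\phi(z\wedge d)}{\omega(d)}\,\e^{-\lambda(z-d)^+},\\
\psi(z)&=\frac{\lambda}{r\omega(d)}
\Bigl(\frac{\omega'(d)}{\omega(d)}\phi(z\wedge d)-\phi'(z\wedge d)\Bigr)
\e^{-\lambda(z-d)^+}.
\end{align*}
They describe the response of $V$ to a kink at $d$ and to a shift of the
boundary $0$, respectively.

\begin{lemma}\label{lem:phi}
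On $(0,\infty)$, we have $\phi',\phi''>0$, the derivative $\phi'''$ is locally
Lipschitz continuous, and
\[
\A^{\hat b}\phi=0,\qquad
\A^b\phi\ge\tfrac12\sigma^2\phi''\,(b-\hat b)^2\quad(0\le b\le1).
\]
On $(d,\infty)$, we have
$1+\A^bV=V'\,(1-b)\bigl(\theta+\frac12\lambda\sigma^2(1+b)\bigr)$. The functions
$G$ and $\psi$ are strictly positive.
\end{lemma}
\begin{proof}
On $(0,z_0]$, equation \eqref{eq:y} gives
$\phi''/\phi'=(r+y')/(\kappa-y)=\beta^2/(2y)$. Hence
$\A^b\phi=\frac12\sigma^2\phi''(b-2y/\theta)^2$. In particular, $\A^1\phi$ has a
double zero at $z_0-$, so $\phi''$ and $\phi'''$ are continuous at $z_0$. Beyond
$z_0$, the ratio $u=\phi''/\phi'$ solves
$\frac12\sigma^2u'=r+\eta u-\frac12\sigma^2u^2$. It starts at $\theta/\sigma^2$,
where the right hand side is negative. So $0<u\le\theta/\sigma^2$, and the
parabola $b\mapsto\A^b\phi$ has its vertex in $[1,\infty)$. This proves the
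statements on $\phi$. The formula on $(d,\infty)$ follows from
$\frac12\sigma^2\lambda^2+\eta\lambda=r$.

The ratio $\phi'/\phi$ is strictly increasing. This is clear on $[0,z_0]$, and
beyond $z_0$ the Wronskian $\phi\phi''-\phi'^2$ keeps its sign. Therefore
$\omega'(d)/\omega(d)>\phi'(d)/\phi(d)\ge\phi'(z)/\phi(z)$ for $z\le d$, which
gives $\psi>0$.
\end{proof}

Near zero, $\sigma\tilde b(z)\approx2\sqrt{\kappa z}$. If this volatility is held
until the next inspection, the drawdown may be reflected, and reflection is
costly because $V'(0)>0$. It will turn out that the volatility should be capped
by a linear function of $z$. The next lemma gives the slope of the cap. Let
$Z=W_\tau$, with $\tau$ independent of $W$, and let $\Pi(u)=\E[(|Z|-u)^+]$.

\begin{lemma}\label{lem:Q}
For every $u>1$, we have $\Pi(ut)/\Pi(t)\to0$ as $t\to\infty$. There are numbers
$Q_h$ such that, as $h\to0$,
\begin{equation}\label{eq:Q}
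\Pi(Q_h)/\sqrt h\to0,\qquad
\Pi(uQ_h)/\sqrt h\to\infty\quad\text{for every }u\in(0,1).
\end{equation}
Any such numbers satisfy $Q_h\sim\Pi^{-1}(\sqrt h)$,
$Q_h^2\ge(1-o(1))\log(1/h)$ and $Q_h=o(h^{-1/N})$.
\end{lemma}
The proof is in the appendix. We fix such numbers and put
\[
\eps=\kappa hQ_h^2 .
\]
Note that $h=o(\eps)$, $h\log(1/h)=O(\eps)$ and $\eps^{3/2}=o(h)$. The value
function on the scale $\eps$ will be described by the following profile. Let
\[
F_0(x)=\int_0^\infty\frac{x\,\e^{-t}}{1+xt/2}\dd t,\qquad x\ge0 .
\]
Since $F_0(x)/x$ decreases strictly from $1$ to $0$, there is a unique $x_1>0$
with $F_0(x_1)=x_1/2$. Put $x_*=x_1-x_1^2/4$. Numerically, $x_1\approx3.278$ and
$x_*\approx0.591$. Define
\[
F(x)=\begin{cases}x,&x<0,\\F_0(x),&0\le x\le x_1,\\\sqrt{x-x_*},&x>x_1,\end{cases}
\qquad
a_*(x)=\begin{cases}x,&0\le x\le x_1,\\2F(x),&x>x_1,\end{cases}
\]
and $\cH(x,a)=F(x)-a+\frac12a^2F'(x)$.

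\begin{lemma}\label{lem:F}
We have $2<x_1<4$ and $0<x_*<1$. The derivative $F'$ is Lipschitz continuous,
with $0<F'\le1$. The function $a_*$ is increasing and $1$-Lipschitz, and
$a_*(x)\le\min\{x,2\sqrt x\}$. For $x\ge0$,
\[
\min_{0\le a\le x}\cH(x,a)=\cH(x,a_*(x))=0,\qquad\partial_a\cH(x,a_*(x))\le0 .
\]
\end{lemma}
The proof is in the appendix as well.

\subsection{Existence of a Corrector}

Next, we look at the level $d$ on the scale $x=(z-d)/\sqrt h$. The symbol $\pm$
means $+$ if $x>0$ and $-$ if $x\le0$. Let $P_bf(x)=\E[f(x+\sigma bZ)]$,
$q(x)=\frac12V''(d\pm)x^2$, $\ell(b)=(\kappa-\theta b)V'(d)-rV(d)$ and
\[
c(x,b)=\ell(b)+P_bq(x)-q(x)+\Prob[x+\sigma bZ>0].
\]
Further, let $c_-(b)=\A^bV(d-)$, $c_+(b)=1+\A^bV(d+)$, $b_-=\hat b(d)$ and
$b_+=1$. By Lemma~\ref{lem:phi}, and because $Z$ has all moments,
\begin{equation}\label{eq:c}
c_\pm(b_\pm)=0,\qquad c_\pm(b)\ge C^{-1}(b-b_\pm)^2,\qquad
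|c(x,b)-c_\pm(b)|\le C\br x^{-N}.
\end{equation}
Since $q''$ is bounded and $\ell(0)=c_-(0)>0$, there are $b_1,c_1>0$ with
\begin{equation}\label{eq:csmall}
c(x,b)\ge c_1\qquad\text{for all }x\text{ and }b\le b_1 .
\end{equation}
We use two Lyapunov functions, $\Gamma(x)=\br x$ and $\Lambda(x)=-1/\br x$, and
put $\gamma(x,b)=P_b\Gamma(x)-\Gamma(x)$. We have $\Gamma''=\br x^{-3}$ and
$\Lambda''/\Gamma''\to-2$ as $|x|\to\infty$. Taylor's formula, the inequality
$\br{x+u}\le\sqrt2\br x\br u$ and dominated convergence give an $R$ such that
\begin{equation}\label{eq:lyap}
\gamma(x,b)\asymp b^2\br x^{-3},\qquad|P_b\Lambda-\Lambda|\le Cb^2,\qquad
P_b\Lambda-\Lambda\le-\gamma\ \text{ for }|x|>R .
\end{equation}

\begin{theorem}\label{thm:cell}
There are $K\in\R$ and a uniformly continuous function $w$ such that
$w(x)+K|x|/2$ is bounded and
\begin{equation}\label{eq:cell}
\min_{0\le b\le1}\cE(x,b)=0\quad(x\in\R),\qquad
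\text{where }\ \cE(x,b)=c(x,b)+P_bw(x)-w(x).
\end{equation}
\end{theorem}
\begin{proof}
We use a vanishing discount that is proportional to $\gamma$. By
\eqref{eq:c}--\eqref{eq:lyap}, there is $M_0$ with $c\ge-M_0\gamma$ everywhere and
$c(x,b_\pm)\le M_0\gamma(x,b_\pm)$. For $0<\vartheta<b_-$, the map
\[
f\mapsto\inf_{\vartheta\le b\le1}
\frac{c(\cdot,b)+P_bf}{1+\vartheta\gamma(\cdot,b)}
\]
is monotone and preserves the set $\{|f|\le M_0/\vartheta\}$. Since $Z$ has a
density, it maps bounded measurable functions to continuous ones. Its iterates
starting from $M_0/\vartheta$ decrease to a fixed point $f=f_\vartheta$. Thus
$|\vartheta f|\le M_0$ and
\begin{equation}\label{eq:approx}
\min_{\vartheta\le b\le1}\{c-\vartheta\gamma f+P_bf-f\}=0 .
\end{equation}
Let $b(x)$ be a minimiser. Then, at the point $x$,
\begin{equation}\label{eq:two}
P_{b_\pm}f-f\ge-2M_0\gamma(x,b_\pm),\qquad
P_{b(x)}f-f\le(M_0\gamma-c)(x,b(x))\le2M_0\gamma(x,b(x)).
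\end{equation}
All constants below are independent of $\vartheta$.

\emph{The oscillation of $f$ is bounded.} Let $\Psi=(2M_0+2)\Lambda+\iota\Gamma$
with $0<\iota\le1$. Then $P_b\Psi-\Psi\le-(2M_0+1)\gamma$ for $|x|>R$. The
function $f-\Psi$ attains its maximum $\overline m$ at some $x'$, and $f+\Psi$
attains its minimum $\underline m$ at some $x''$. By \eqref{eq:two}, both points
lie in $[-R,R]$, and with $b''=b(x'')$,
\[
P_{b_\pm}(\overline m-f+\Psi)(x')\le C,\qquad
0\le P_{b''}(f+\Psi-\underline m)(x'')\le-c(x'',b'')+C(b'')^2\le C .
\]
By \eqref{eq:csmall}, $b''$ is bounded away from zero. So both transition
densities are bounded from below on $[0,1]$. Both integrands are non-negative,
and adding them gives $\int_0^1(\overline m-\underline m+2\Psi)\dd x\le C$. Hence
$\overline m-\underline m\le C$. As
$f(x)-f(u)\le\overline m-\underline m+\Psi(x)+\Psi(u)$ and $\Lambda\le0$, letting
$\iota\to0$ shows that $\sup f-\inf f\le D$ for a constant $D$.

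\emph{The minimisers are bounded away from zero.} Use the level $b(u)$ in
\eqref{eq:approx} at the two points $x$ and $u$. The functions $P_bq-q$ and
$\gamma$ are Lipschitz continuous in $x$, uniformly in $b$, and the law of $Z+t$
is continuous in $t$ in total variation. This gives an increasing function
$\mathfrak m$, independent of $\vartheta$, with $\mathfrak m(0+)=0$ and
\begin{equation}\label{eq:mod}
f(x)-f(u)\le\mathfrak m\bigl(|x-u|/b(u)\bigr).
\end{equation}
Choose $b_2>0$ such that $c-M_0\gamma\ge c_1/2$ for $b\le b_2$, and choose $l$
with $D\,\Prob[\sigma|Z|>l]\le c_1/4$. If $b(x)\le b_2$, then
$P_{b(x)}f(x)\le f(x)-c_1/2$. Therefore there is $u$ with $|u-x|\le lb(x)$ and
$f(u)\le f(x)-c_1/4$. By \eqref{eq:mod}, $b(u)\le l'b(x)$ for a constant
$l'\ge1$. Fix an integer $j>4D/c_1$. If $b(x)\le b_2(l')^{-j}$, we could repeat
this step $j$ times, and $f$ would drop by more than $D$. So
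$b(x)>b_2(l')^{-j}$ for all $x$.

By \eqref{eq:mod}, the functions $f_\vartheta-f_\vartheta(0)$ are uniformly
equicontinuous. Along a sequence $\vartheta\to0$, they converge locally uniformly
to a bounded, uniformly continuous function $\bar w$, and $\vartheta f_\vartheta$
converges to a constant $K/2$. We pass to the limit in \eqref{eq:approx}, using
that the minimisers stay in a compact subset of $(0,1]$. Since also $c(x,0)>0$,
the function $w=\bar w-K\Gamma/2$ solves \eqref{eq:cell}.
\end{proof}

\begin{lemma}\label{lem:decay}
Let $(K,w)$ be any pair as in Theorem~\ref{thm:cell}. There are
$b_0\in(0,\kappa/\theta]$ and $c_0>0$ such that $\cE(x,b)\ge c_0$ for all $x$ and
$b\le b_0$. The minimum in \eqref{eq:cell} is attained by a measurable function
$b^\circ(x)>b_0$. There are constants $w_+$ and $w_-$ with
\[
w(x)=-K|x|/2+w_\pm+O(\br x^{-N}).
\]
\end{lemma}
The proof is in the appendix. From now on, we fix such a pair $(K,w)$ and a
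measurable minimiser $b^\circ$.

\subsection{Expansion of the Value Function}

Define the feedback
\begin{equation}\label{eq:bh}
b_h(z)=\begin{cases}
z/(\sigma\sqrt h\,Q_h),&z\le x_1\eps,\\
b^\circ\bigl((z-d)/\sqrt h\bigr),&|z-d|\le h^{2/5},\\
\tilde b(z-x_*\eps),&\text{otherwise}.
\end{cases}
\end{equation}
Let $B^h$ be the strategy that chooses $b_h$ of the current drawdown at each
inspection. Put
\[
\delta_h=\kappa h\Bigl(x_*Q_h^2+\frac{m_2}2\log\frac1h\Bigr).
\]

\begin{theorem}\label{thm:main}
Assume (A). As $h\to0$, the following statements hold uniformly in $z\ge0$.
\begin{itemize}
\item[(i)] $hv_h(z)=V(z)+\sqrt h\,K\,G(z)+\delta_h\psi(z)+o(hQ_h^2)$. In
particular, the constant $K$ in Theorem~\ref{thm:cell} is unique.
\item[(ii)] The same expansion holds for $hv_h^{B^h}(z)$.
\item[(iii)] For every compact set $\mathcal C\subset(0,\infty)\setminus\{d\}$
and every choice of optimal strategies $B$, with $\Delta_k=\Delta_z^B(T_k)$,
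\[
\E\Bigl[\sum_{k=0}^\infty h\e^{-rT_k}\bigl(B_{T_k}-\tilde b(\Delta_k)\bigr)^2
\one_{\{\Delta_k\in\mathcal C\}}\Bigr]=o(hQ_h^2).
\]
\end{itemize}
\end{theorem}

The theorem rests on the following lemma, which is proved in
Section~\ref{sec:test}.

\begin{lemma}\label{lem:test}
Fix $\mathcal C$ as above. There is $C_0$ such that, for every $\alpha\ne0$ with
$|\alpha|$ sufficiently small, there are bounded measurable functions
$f=f_{h,\alpha}$ with the following properties. The constant $C$ may depend on
$\alpha$.
\begin{itemize}
\item[(a)] $\limsup_{h\to0}\eps^{-1}
\|f-V-\sqrt hKG-\delta_h\psi\|_\infty\le C_0|\alpha|$.
\item[(b)] If $\alpha>0$, then $\D^{b_h(z)}f(z)\le Ch$ for all $z$.
\item[(c)] If $\alpha<0$, then
$\D^bf(z)\ge C_0^{-1}(b-\tilde b(z))^2\one_{\{z\in\mathcal C\}}-Ch$ for all $z$
and $b$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B$ be any strategy. We condition at the times $T_k$ and sum the increments
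of $\e^{-rT_k}f(\Delta_k)$. This gives
\begin{equation}\label{eq:verif}
hv_h^B(z)=f(z)+\E\Bigl[\sum_{k=0}^\infty h\e^{-rT_k}\,\D^{B_{T_k}}f(\Delta_k)\Bigr].
\end{equation}
Moreover, $\sum_kh\E[\e^{-rT_k}]=h/(1-\E[\e^{-rh\tau}])\to1/r$. For $\alpha>0$,
parts (b) and (c) therefore yield
\[
f_{h,-\alpha}-Ch\le hv_h\le hv_h^{B^h}\le f_{h,\alpha}+Ch .
\]
We use (a) and $h=o(\eps)$, and let first $h\to0$ and then $\alpha\to0$. This
proves (i) and (ii). If $B$ is optimal, then \eqref{eq:verif} and (c) bound the
expectation in (iii) by
$C_0(hv_h-f_{h,-\alpha})+Ch\le(C_0^2\alpha+o(1))\eps$. Since $\alpha$ is
arbitrary, (iii) follows.
\end{proof}

\section{The Drawdown between Two Inspections}\label{sec:test}

In this section, we prove Lemma~\ref{lem:test}. We write $Q=Q_h$, $T=T_1$ and
$\Delta_t=\Delta_z^b(t)$, and we take $0<|\alpha|\le1/10$. Constants and error
terms may depend on $\alpha$ unless we say otherwise.

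\subsection{Close to the Running Maximum}

Fix $z_1>0$ with $4z_1<d\wedge z_0$, $z_1<\min\mathcal C$ and
$\theta\hat b(z_1)\le\kappa$. Let $\chi$ be smooth with values in $[0,1]$, equal
to $1$ on $[0,z_1]$ and to $0$ on $[2z_1,\infty)$. Put
\begin{gather*}
n=z+\eps,\qquad\nu=\frac{\eps^2}{n^2}+\frac hn,\qquad
\varpi(z)=\chi(z)\Bigl(\frac{\kappa m_2h}{2n}+\alpha\nu\Bigr),\\
\xi(z)=\frac1\eps\Bigl(z-\int_0^z\varpi\Bigr)-\alpha,\qquad
\zeta(z)=\eps(\xi(z)-x_*),\qquad
\delta=\eps(x_*+\alpha)+\int_0^\infty\varpi .
\end{gather*}
Then $|\varpi|\le|\alpha|+o(1)$ and
$|\int_0^z\varpi|\le|\alpha|\eps+Ch\log(1+z/\eps)$. For $z\ge5\eps$, it follows
that $\xi>x_1$ and $\zeta\ge z/2$. For $z\ge2z_1$, we have $\zeta=z-\delta$.
Since $\log(1/\eps)=\log(1/h)+o(Q^2)$, integration gives
\begin{equation}\label{eq:delta}
|\delta-\delta_h|\le(2+\kappa^{-1})|\alpha|\eps+o(\eps).
\end{equation}
In particular, $\delta=O(\eps)$. On $[0,2z_1]$, let
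\[
Y(z)=\hat y\bigl(\sqrt\eps\,F(\xi(z))\bigr).
\]
Then $Y=y(\zeta)$ for $z\ge5\eps$. Define $\phi_h(z)=\phi(z-\delta)$ on
$[2z_1,d+1]$, and extend it to $[0,2z_1]$ by $\phi_h'/\phi_h=r/(\kappa-Y)$.
Beyond $d+1$, multiply $\phi(z-\delta)$ by a fixed smooth cut-off function. Then
$\phi_h\in C^2$, and on $[0,2z_1]$,
\begin{equation}\label{eq:Ybounds}
\phi_h'\asymp1,\qquad|Y|\le C\sqrt n,\qquad Y'\asymp n^{-1/2},\qquad
|Y''|\le Cn^{-3/2}\ \text{ a.e.}
\end{equation}
We claim that
\begin{equation}\label{eq:phih}
\phi_h=\phi-\delta\phi'+O(h)\qquad\text{on }[0,d].
\end{equation}
To see this, put $y=0$ on $(-\infty,0)$ and extend $\phi$ by its defining
formula. The difference $|Y(z)-y(z-\delta)|$ is $O(\sqrt\eps)$ for $z\le5\eps$.
For $5\eps\le z\le2z_1$, it is at most
\[
Cz^{-1/2}\Bigl|\int_z^\infty\varpi\Bigr|
\le C\bigl(\eps^2z^{-3/2}+hz^{-1/2}\log(3z_1/z)\bigr).
\]
Its integral is thus $O(\eps^{3/2}+h)=O(h)$, so $\phi_h=\phi(\cdot-\delta)+O(h)$.
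As $\phi'$ is H\"older continuous of order $1/2$, \eqref{eq:phih} follows.

Let $s=\sigma b$ and $H=\A^b\phi_h$. On $[0,2z_1]$,
\begin{equation}\label{eq:H}
H=\phi_h'\Bigl(Y-\beta s+\frac{s^2}2\,\frac{r+Y'}{\kappa-Y}\Bigr),
\end{equation}
and beyond $2z_1$ the functions $H$ and $H'$ are uniformly bounded. By It\^o's
formula, $h^{-1}(\E[\e^{-rT}\phi_h(\Delta_T)]-\phi_h(z))=I_1+I_2$, where
\[
I_1=\frac1h\E\int_0^T\e^{-rt}H(\Delta_t)\dd t,\qquad
I_2=\frac{\phi_h'(0)}h\,\E\int_0^T\e^{-rt}\dd L_t\ge0 .
\]

\begin{lemma}\label{lem:zero}
Let $z\le z_1$ and let $|\alpha|$ be sufficiently small. If $\alpha>0$ and
$b=b_h(z)$, then $I_1+I_2\le Ch$. If $\alpha<0$, then $I_1+I_2\ge-Ch$ for all
$b\in[0,1]$.
\end{lemma}
\begin{proof}
Write $z=\eps x$ and $s=\sqrt{\kappa\eps}\,a$, so that $z/(s\sqrt h)=Qx/a$.

\emph{Step 1: Reflection under $b_h$.} For $b=b_h(z)$, we have $\theta b\le\kappa$
and $a\le a_*(x)$. If $z=0$, then $b=0$ and $L=0$. Otherwise, $X$ has
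non-positive drift, and the reflection principle gives
$\E[L_T]\le s\sqrt h\,\Pi(Qx/a_*(x))$. By Lemma~\ref{lem:Q},
$\Pi(2t)\le\Pi(t)/16$ for large $t$. Hence $\Pi(Qu)\le16u^{-4}\Pi(Q)$ for
$u\ge1$. Since $x/a_*(x)\ge\max\{1,\sqrt x/2\}$, \eqref{eq:Q} yields
\begin{equation}\label{eq:refl}
I_2=o\bigl(\sqrt n\,(1+x)^{-2}\bigr)=o(\sqrt n\,\nu).
\end{equation}

\emph{Step 2: Large volatilities.} Let $\alpha<0$, so that $Y\ge0$. By
\eqref{eq:Ybounds} and \eqref{eq:H},
\[
H(z')\ge C^{-1}s^2(z'+\eps)^{-1/2}-Cs-C\one_{\{z'>2z_1\}},\qquad z'\ge0 .
\]
The drawdown reaches $2z_1$ before $T$ with probability $O(h^N)$. If
$s\ge\sqrt n$ and $t\le h$, then
$\E[\Delta_t+\eps]\le n+C(s\sqrt h+h)\le Cs\sqrt n$. In the integral of the
positive term, we keep only $t\le h$ and the event $\{T\ge h\}$, whose
probability is $\Prob[\tau\ge1]>0$. Jensen's inequality then gives
\[
I_1\ge s\bigl(C^{-1}(s/\sqrt n)^{1/2}-C\bigr)-Ch .
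\]
So there is $C_1\ge2\sqrt\kappa$ such that $I_1\ge-Ch$ whenever
$s\ge C_1\sqrt n$. From now on, we assume $s\le C_1\sqrt n$. This includes the
case $b=b_h(z)$.

\emph{Step 3: The range $z\le10\eps$.} Here $a$ is bounded, and $H$ is Lipschitz
continuous on $[0,\infty)$ with constant $C/\sqrt\eps$. Since
$\E|\Delta_t-z|\le C(\sqrt{\eps t}+t)$, we get $I_1=H(z)+O(\sqrt h)$. Uniformly in
$x\le10$, we have $\varpi\to\alpha(1+x)^{-2}$ and
$\xi\to\xi_0=x-\alpha-\alpha x/(1+x)$. By \eqref{eq:H},
\[
I_1=\phi_h'(z)\beta\sqrt{\kappa\eps}\,\bigl(\Theta(x,a)+o(1)\bigr),\qquad
\Theta(x,a)=\cH(\xi_0,a)-\frac{\alpha a^2F'(\xi_0)}{2(1+x)^2}.
\]

Let $\alpha>0$ and $b=b_h(z)$. Then $a=a_*(x)+o(1)$. By \eqref{eq:refl} and
compactness, it suffices to show that $\Theta(x,a_*(x))<0$ on $[0,10]$. Suppose
first that $x\le1/2$. If $\xi_0<0$, then $\cH(\xi_0,x)=\xi_0-x+x^2/2<0$. If
$\xi_0\ge0$, then $\cH(\xi_0,\cdot)$ decreases strictly on $[0,1]$ and vanishes at
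$\xi_0<x$, so again $\cH(\xi_0,x)<0$. Suppose next that $x\ge1/2$. Then
$0\le a_*(x)-a_*(\xi_0)\le2\alpha$, and Lemma~\ref{lem:F} gives
$\cH(\xi_0,a_*(x))\le2\alpha^2$. The second term of $\Theta$ is at most
$-\alpha/C$, with $C$ independent of $\alpha$. So $\Theta<0$ for small $\alpha$.

Now let $\alpha<0$. If $a\le x+|\alpha|$, then $a\le\xi_0$ and
$\cH(\xi_0,a)\ge0$. Further, $\Theta(x,0)=F(\xi_0)>0$. Thus $\Theta$ is strictly
positive on this compact set, and $I_1\ge0$.

If $a\ge x+|\alpha|$, then $x/a\le1-2\iota$ for some $\iota=\iota(\alpha)>0$. Let
$\Omega_0=\{T/h\le\iota|\alpha|Q^2\}$. On $\Omega_0$, we have
$\kappa T\le\iota Qs\sqrt h$ and $T=o(1)$. In particular,
\[
L_T\ge s\sqrt h\,\Bigl(h^{-1/2}\sup_{t\le T}W_t-(1-\iota)Q\Bigr)^+
\qquad\text{on }\Omega_0 .
\]
The pair $(T/h,\,h^{-1/2}\sup_{t\le T}W_t)$ has the law of $(\tau,|Z|)$. If
$\tau>\iota|\alpha|Q^2$, then $Q/\sqrt\tau$ is bounded, and so
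\[
\E[(|Z|-(1-\iota)Q)^+\mid\tau]\le C\,\E[(|Z|-Q)^+\mid\tau].
\]
Consequently,
\[
I_2\ge C^{-1}s\,h^{-1/2}\bigl(\Pi((1-\iota)Q)-C\Pi(Q)\bigr).
\]
By \eqref{eq:Q} and $a\ge|\alpha|$, we get $I_2/\sqrt\eps\to\infty$. Since
$I_1\ge-C\sqrt\eps$, the sum is non-negative.

\emph{Step 4: The range $10\eps\le z\le z_1$.} On $[z/2,2z]$, we have
$Y=y(\zeta)$ and $\zeta'=1-\varpi$. By \eqref{eq:y}, formula \eqref{eq:H} becomes
\[
H=\phi_h'\Bigl(Y-\beta s+\frac{\beta^2s^2}{4Y}
-\varpi\,\frac{\beta^2s^2}{4Y}\Bigl(1-\frac{2rY}{\beta^2(\kappa-Y)}\Bigr)\Bigr).
\]
On this interval, $\varpi^{(j)}=O(\nu z^{-j})$, $\nu=O(\eps/z)$ and
$\zeta=z+O(\eps)$. Hence $|H^{(j)}|\le Cz^{1/2-j}$ for $j\le3$. Put
$\varrho=\sqrt z+\eps/z$. The function $Y$ and its first two derivatives differ
from those of $\beta\sqrt{\kappa z}$ by factors $1+O(\varrho)$. With the bounded
quantity $u=\beta s/(2Y(z))$, we obtain at the point $z$
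\begin{equation}\label{eq:Hder}
\begin{aligned}
H&=\phi_h'Y\bigl((1-u)^2-\varpi u^2(1+O(\sqrt z))\bigr),&
s^2&=4\kappa zu^2(1+O(\varrho)),\\
H'&=\frac{\phi_h'Y}{2z}\bigl(1-u^2+O(\varrho)\bigr),&
H''&=\frac{\phi_h'Y}{4z^2}\bigl(3u^2-1+O(\varrho)\bigr).
\end{aligned}
\end{equation}
Every $L^p$ norm of $\sup_{t\le T}|X_t|$ is $O(\sqrt{zh})$. So $z-X$ leaves
$[z/2,2z]$ before $T$ with probability $O((h/z)^N)$. Off this event,
$\Delta=z-X$, and we expand $H$ to second order at $z$. On this event, we use the
Cauchy--Schwarz inequality and the global bound
$|H(z')|\le C(\sqrt{z'}+z/\sqrt h)$. The result is
\[
I_1=H(z)+\frac{m_2h}2\Bigl((\kappa-\theta b)H'(z)+\frac{s^2}2H''(z)\Bigr)
+O\bigl(h\sqrt z+h^{3/2}/z\bigr).
\]
We insert \eqref{eq:Hder} and $\theta b=O(\sqrt z)$. The second term on the right
becomes
\[
\phi_h'Y\,\frac{\kappa m_2h}{4z}\bigl(1-2u^2+3u^4+O(\varrho)\bigr).
\]
The quantities $h\eps/z^2$, $(h/z)^{3/2}$ and $\eps^2z^{-3/2}$ are all $o(\nu)$.
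For the last one, note that
$\eps^2z^{-3/2}=(\eps/\sqrt h)(\eps/z)\sqrt{h/z}\le C\nu\eps/\sqrt h$. With the
definition of $\varpi$, we arrive at
\begin{equation}\label{eq:key}
\frac{I_1}{\phi_h'Y}=(1-u)^2-\alpha\nu u^2
+\frac{\kappa m_2h}{4z}(1-u^2)(1-3u^2)+o(\nu)+O\Bigl(\frac h{\sqrt z}\Bigr).
\end{equation}
The third term on the right is at most $\frac12(1-u)^2+o(\nu)$ in absolute value.

If $\alpha<0$, then $\frac12(1-u)^2+|\alpha|\nu u^2\ge|\alpha|\nu/4$, as one sees
by treating $u\le1/2$ and $u\ge1/2$ separately. Since $Y\asymp\sqrt z$, this gives
$I_1\ge-Ch$.

If $\alpha>0$ and $b=b_h(z)$, then $u=y(z-x_*\eps)/y(\zeta)$. By the concavity of
$y^2$ and $\zeta\ge z/2$,
\[
0\le u-1\le\frac{z-x_*\eps-\zeta}z\le\frac{2\alpha\eps+Ch\log(1+x)}z .
\]
So $(1-u)^2\le10\alpha^2\nu+o(\nu)$. The right hand side of \eqref{eq:key} is then
at most $(15\alpha^2-\alpha+o(1))\nu+O(h/\sqrt z)$. Together with
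\eqref{eq:refl}, this proves $I_1+I_2\le Ch$ for $\alpha<1/15$.
\end{proof}

\subsection{Close to the Critical Level}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Now $x=(z-d)/\sqrt h$. Let $S(x)=q(x)+w(x)+\one_{\{x>0\}}$, and define the
polynomials
\[
q_-(x)=\tfrac12V''(d-)x^2+\tfrac12Kx+w_-,\qquad
q_+(x)=\tfrac12V''(d+)x^2-\tfrac12Kx+w_++1 .
\]
By Lemma~\ref{lem:decay}, $S_+=S-q_+$ is $O(\br x^{-N})$ for $x>0$, and
$S_-=S-q_-$ is $O(\br x^{-N})$ for $x\le0$. Each of them grows quadratically on
the other half-line. Let $M$ be a constant with the sign of $\alpha$, to be chosen
below, and assume $|M|\sqrt h\le1$. Put
\[
U_-=A_-\phi_h,\qquad U_+(z)=1/r-A_+\e^{-\lambda(z-d)},
\]
where $A_-$ and $A_+$ are determined by
\begin{align*}
U_+(d)-U_-(d)&=j_0:=h(w_++1-w_-),\\
U_+'(d)-U_-'(d)&=-j_1:=-(\sqrt hK+2Mh).
\end{align*}
The test function is
\[
f(z)=U_\pm(z)+hS_\pm(x)-Mh^{3/2}(\Gamma(x)-|x|).
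\]
Solving the linear system gives
$A_-=(\lambda/r-\lambda j_0+j_1)/\omega(d-\delta)$. By \eqref{eq:phih}, we get
$f=V+\sqrt hKG+\delta\psi+O(h)$ on $[0,d]$. The same holds on $(d,\infty)$,
because there $U_+-V=(U_+(d)-V(d))\e^{-\lambda(z-d)}$. Now (a) follows from
\eqref{eq:delta}. Note also that $A_-$ and $A_+$ converge, at the rate $\sqrt h$,
to the positive coefficients in the definition of $V$.

On $[0,d/2]$, we have $f=A_-\phi_h+O(h^2)$. Starting from $z\le z_1$, the drawdown
reaches $d/2$ before $T$ with probability $O(h^N)$. Thus
$\D^bf=A_-(I_1+I_2)+O(h)$, and Lemma~\ref{lem:zero} gives (b) and (c) for
$z\le z_1$.

Let $z>z_1$, and let $\pm$ refer to the side of its coordinate $x$. In the rest
of the proof, only the $O(h)$ terms have constants that depend on $M$. On
$[z_1/2,\infty)$, the functions $U_-$ and $U_+$ are uniformly bounded together
with their first three derivatives and the Lipschitz constant of the third. Their
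second derivatives at $d$ differ from $V''(d-)$ and $V''(d+)$ by $O(\sqrt h)$. By
Taylor's formula and the choice of $j_0$ and $j_1$, for
$z'=d+\sqrt h\,x'\ge z_1/2$,
\[
f(z')=U_\pm(z')+hS_\pm(x')-Mh^{3/2}(\Gamma(x')\mp x')+O(h^{3/2}\br{x'}^3).
\]
The error term vanishes if $x'$ is on the same side as $x$. Up to an event of
probability $O(h^N)$, the drawdown stays above $z_1/2$ until $T$. The coordinate
of the unreflected position $z-X_T$ has the law of
\[
x'=x+\sigma bZ+\sqrt h(\kappa-\theta b)\tau .
\]
Put $g(x)=\br x^{-10}$. It\^o's formula for $U_\pm$ and the Lipschitz continuity
of $\Gamma$ give
\begin{equation}\label{eq:D}
\D^bf(z)=H_h(z,b)+\tilde J(x,b)-M\sqrt h\,\gamma(x,b)+O(\sqrt h\,g(x))+O(h),
\end{equation}
where $H_h(z,b)=\one_{\{z>d\}}+\A^bU_\pm(z)$ and
$\tilde J(x,b)=\E[S_\pm(x')]-S_\pm(x)$. Let $J=P_bS_\pm-S_\pm$. Then
\[
|J|+|\tilde J|\le Cg,\qquad c_\pm(b)+J(x,b)=\cE(x,b).
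\]

Since $\varpi$ and its derivatives are $O(h)$ on $[z_1,\infty)$, we have
$H_h(z,b)=A_-(\A^b\phi)(z-\delta)+O(h)$ for $z\le d$. For $z>d$, $H_h$ is a
positive multiple of $1+\A^bV$. We will use the following consequence of
Lemma~\ref{lem:phi}. For fixed $b$, the function $\A^b\phi$ is non-negative and
has a locally Lipschitz derivative, so
\begin{equation}\label{eq:quad}
(\A^{\hat b(z')}\phi)(z'')=O(|z''-z'|^2),\qquad z',z''\in[z_1/2,d].
\end{equation}

\emph{The case $|x|>h^{-1/10}$.} Here $g\le h$, so
$\D^bf=H_h-M\sqrt h\,\gamma+O(h)$. The middle term has the required sign in both
(b) and (c). By Lemma~\ref{lem:phi} and $\delta^2=o(h)$,
\[
H_h(z,b)\ge C_0^{-1}(b-\tilde b(z))^2\one_{\{z\in\mathcal C\}}-Ch,
\]
with $C_0$ independent of $\alpha$. Moreover, $H_h(z,b_h(z))=O(h)$. For $z\le d$
this follows from \eqref{eq:quad} and $\eps^2=o(h)$, and for $z>d$ from
$b_h(z)=1$. This proves (b) and (c) in the present case, which covers
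$\mathcal C$.

\emph{The case $|x|\le h^{-1/10}$ and $b\ge b_0$.} Conditionally on $\tau$, the
variable $x'$ is Gaussian. Differentiation with respect to its mean gives
\[
\frac{\mathrm d}{\mathrm dt}\E[S_\pm(x+\sigma bZ+t\tau)]
=\frac1{\sigma b}\E[Z\,S_\pm(x+\sigma bZ+t\tau)]=O(g(x)),\qquad|t|\le1 .
\]
Hence $\tilde J=J+O(\sqrt h\,g)$. Let $\rho=\sqrt h\br x$. The difference
$H_h(z,\cdot)-c_\pm$ is a quadratic polynomial with coefficients $O(\rho)$. By
\eqref{eq:quad}, its value at $b_\pm$ is $O(\rho^2)$. By \eqref{eq:c}, we also
have $(b-b_\pm)^2\le C(\cE+g)$. Therefore
\[
|H_h+J-\cE|\le C\rho\bigl(\sqrt{\cE}+\sqrt g+\rho\bigr)
\le\cE+C(\rho\sqrt g+\rho^2).
\]
In the present range,
$\rho\sqrt g+\rho^2+\sqrt h\,g\le C\sqrt h\br x^{-3}\le C\sqrt h\,\gamma(x,b)$. So
there is $C_2$, independent of $M$, with
\[
-(C_2+M)\sqrt h\,\gamma-Ch\le\D^bf(z)\le2\cE+(C_2-M)\sqrt h\,\gamma+Ch .
\]
We choose $|M|=C_2$. Then (c) holds. So does (b), because $b_h(z)=b^\circ(x)>b_0$
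and $\cE(x,b^\circ(x))=0$.

\emph{The case $|x|\le h^{-1/10}$ and $b<b_0$.} Only (c) has to be checked. Since
$\theta b\le\kappa$, we have $x'\ge x+\sigma bZ$. Up to a uniformly continuous
function, $S_\pm$ is the sum of the increasing function $\one_{(0,\infty)}$ and of
$q(u)-\frac12V''(d\pm)u^2$. The latter vanishes on the side of $x$ and has a
Lipschitz derivative. It follows that $\tilde J\ge J-o(1)$, uniformly in $x$. By
\eqref{eq:D} and Lemma~\ref{lem:decay},
$\D^bf\ge\cE-o(1)\ge c_0-o(1)\ge0$.
\end{proof}

\section{Poissonian and Deterministic Inspections}\label{sec:scen}

\subsection{Poissonian Observations}

Let $\tau$ be exponentially distributed, so that inspections occur with intensity
$1/h$. Then $Z$ has a Laplace distribution and $\Pi(u)=\e^{-\sqrt2u}/\sqrt2$. We
can take
\[
Q_h=\bigl(\log(1/h)+\log\log(1/h)\bigr)/\sqrt8 .
\]
The order of the error depends on whether $\tilde b(d)<1$, that is, on whether
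$z_0>d$.

\begin{cor}\label{cor:poisson}
Let $\tau$ be exponentially distributed. The following limits are uniform in $z$.
\begin{itemize}
\item[(i)] If $z_0>d$, then $K>0$ and $(hv_h-V)/\sqrt h\to KG$.
\item[(ii)] If $z_0\le d$, then $K=0$, one can take $b^\circ\equiv1$ in
\eqref{eq:bh}, and
\[
\frac{hv_h-V}{h\log^2(1/h)}\to\frac{x_*\kappa}8\,\psi .
\]
\end{itemize}
\end{cor}
\begin{proof}
For the Laplace distribution, $P_bq-q=\frac12\sigma^2b^2P_bq''$. Hence
\[
c(x,b)=c_+(b)\Prob[x+\sigma bZ>0]+c_-(b)\Prob[x+\sigma bZ\le0]\ge0 .
\]
If $z_0\le d$, then $b_-=b_+=1$ and $c(x,1)=0$. So $K=0$ and $w=0$ solve
\eqref{eq:cell} with the minimiser $1$.

If $z_0>d$, then $b_-<b_+$, and $c(x,b)>0$ for all $x$ and $b>0$. Suppose that
$K\le0$. Then $w$ is bounded from below. For $\iota>0$, the function
$w+\iota(\Gamma+\Lambda)$ attains its minimum at some $x$. With $b=b^\circ(x)$,
this implies
\[
0\le-c(x,b)+\iota\bigl(\gamma(x,b)+P_b\Lambda(x)-\Lambda(x)\bigr).
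\]
By \eqref{eq:lyap}, this is impossible for $|x|>R$. For small $\iota$, it is also
impossible for $|x|\le R$, because $c$ has a positive minimum on
$[-R,R]\times[b_0,1]$. Thus $K>0$. The limits follow from
Theorem~\ref{thm:main}.
\end{proof}

\begin{rem}
Both cases occur in the examples of \cite{DS}, where $\eta=3$, $\sigma=2$,
$r=0.3$ and $d=5$. For $\theta=4$ and $\theta=6$, we have $z_0=\infty$, and (i)
applies. For $\theta=9$, we have $z_0<1$, and (ii) applies. In case (i), the
constant $K$ is characterised by \eqref{eq:cell}; we have no closed formula for
it.
\end{rem}

\subsection{Deterministic Observations}

Let $\tau=1$. Then $\Pi(u)\sim\sqrt{2/\pi}\,u^{-2}\e^{-u^2/2}$, and we can take
$Q_h=\sqrt{\log(1/h)}$. The two parts of $\delta_h$ are now of the same order. For
all values of the parameters, Theorem~\ref{thm:main} gives
\[
hv_h=V+\sqrt h\,K\,G+\bigl(x_*+\tfrac12\bigr)\kappa\,h\log(1/h)\,\psi
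+o\bigl(h\log(1/h)\bigr).
\]
If reinsurance is expensive enough, the $\sqrt h$ term disappears. This holds for
every distribution that we consider.

\begin{cor}
Fix $\eta,\sigma,r,d$ and a distribution satisfying (A). There is $\theta_0$ such
that, for $\theta\ge\theta_0$, we have $K=0$ and can take $b^\circ\equiv1$. In
particular, if $\tau=1$ and $\theta\ge\theta_0$, then uniformly in $z$,
\[
\frac{hv_h-V}{h\log(1/h)}\to\bigl(x_*+\tfrac12\bigr)\kappa\,\psi .
\]
\end{cor}
\begin{proof}
The integral formula for the inverse of $y$ shows that $z_0=O(1/\theta)$ as
$\theta\to\infty$. So we may assume $z_0\le d/2$. On $[z_0,d]$, the positive
function $u=\phi'/\phi$ solves $\frac12\sigma^2(u'+u^2)=r+\eta u$, an equation that
does not contain $\theta$. By comparison with the solution that vanishes at
$d/2$, the number $u(d)$ is bounded away from zero, uniformly in $\theta$. The same
is then true for $V'(d)=\lambda u(d)/(r(\lambda+u(d)))$.

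From $c_-(1)=c_+(1)=0$, we get $V''(d-)-V''(d+)=2/\sigma^2$. Since
$V''(d-)>0>V''(d+)$, it follows that $|q''|\le2/\sigma^2$. Moreover,
\[
c(x,1)=\Prob[x+\sigma Z>0]
-\sigma^{-2}\bigl(\E[((x+\sigma Z)^+)^2]-(x^+)^2\bigr).
\]
This function is odd, is $O(\br x^{-N})$, and does not depend on $\theta$. Put
$e=-c(\cdot,1)$. Because $\int e=0$, the function
$\bar e(x)=\int_{-\infty}^x(x-t)e(t)\dd t$ is bounded, and $\bar e''=e$.

We use the invertible kernel $\mu_1$ defined in \eqref{eq:mu} in the appendix.
Since $P_1(\bar e-e)-(\bar e-e)=\mu_1*e$, the function $w=\mu_1^{-1}*(\bar e-e)$
solves $P_1w-w=e$. It is bounded, uniformly continuous and independent of
$\theta$. The laws of $bZ$ and $Z$ are at distance at most $C(1-b)$ in total
variation, as one sees by conditioning on $\tau$. Therefore
\[
\cE(x,1)=0,\qquad\cE(x,b)\ge(\theta V'(d)-C)(1-b),
\]
with $C$ independent of $\theta$. For large $\theta$, the pair $(0,w)$ thus solves
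\eqref{eq:cell} with the minimiser $1$.
\end{proof}

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Lemma~\ref{lem:Q}]
Write $Z=\sqrt\tau\,\mathcal N$, with $\mathcal N$ standard normal and independent
of $\tau$. Fix $u>1$. We show that $\Prob[|Z|>ut]=o(\Prob[|Z|>t])$. For bounded
$\tau$, this follows by conditioning on $\tau$. For unbounded $\tau$ and
$\iota>0$, choose $t_0$ such that $\Prob[\tau>u^2t]\le\iota\Prob[\tau>t]$ for
$t\ge t_0$. Conditioning on $\mathcal N$ gives
\[
\Prob[|Z|>ut]\le\iota\Prob[|Z|>t]+\Prob[\mathcal N^2>t^2/t_0].
\]
The last term is negligible compared with
$\Prob[\tau>2t_0]\,\Prob[\mathcal N^2>t^2/(2t_0)]\le\Prob[|Z|>t]$. This proves the
claim, and integration gives $\Pi(ut)=o(\Pi(t))$.

Let $\bar Q_h=\Pi^{-1}(\sqrt h)$. If $\iota_h\downarrow0$ slowly enough, then
$Q_h=(1+\iota_h)\bar Q_h$ satisfies \eqref{eq:Q}. Conversely, \eqref{eq:Q} and the
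monotonicity of $\Pi$ imply $Q_h\sim\bar Q_h$. The bounds on $Q_h$ follow from
\[
\Prob[\tau\ge1]\,\E[(|\mathcal N|-t)^+]\le\Pi(t)\le Ct^{-N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:F}]
We have $F_0'(x)=\int_0^\infty\e^{-t}(1+xt/2)^{-2}\dd t\in(0,1]$. Integration by
parts gives $F_0=x-\frac12x^2F_0'$, which says that $\cH(x,x)=0$ on $[0,x_1]$. By
Jensen's inequality, $F_0(x)/x>1/(1+x/2)$, so $x_1>2$ and $x_*<1$. On $(0,x_1)$,
we have $(F_0^2)'=4F_0(x-F_0)/x^2<1$. Thus $x_1^2/4<x_1$, that is, $x_1<4$ and
$x_*>0$.

Both one-sided derivatives of $F$ equal $1$ at $0$ and $1/x_1$ at $x_1$. So $F'$
is Lipschitz continuous. For $x>x_1$, we have $a_*'=1/F\le2/x_1<1$, and the
statements on $a_*$ follow.

The parabola $\cH(x,\cdot)$ has its vertex at $1/F'(x)$. For $0<x\le x_1$, we have
$xF'=2(1-F/x)\le1$, so the minimum over $[0,x]$ is attained at $a=x$. For $x>x_1$,
the vertex is $2F(x)=a_*(x)\le x$, and $\cH$ vanishes there.
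\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
By uniform continuity, $P_bw-w\to0$ uniformly as $b\to0$. With \eqref{eq:csmall},
this gives $b_0$ and $c_0$. The function $\cE$ is continuous on
$\R\times[b_0,1]$, so its largest minimiser is upper semicontinuous and hence
measurable.

Let $p_b$ be the density of $\sigma bZ$, let $k_b(x)=\E[(\sigma bZ-|x|)^+]$, and
let $\id$ be the unit mass at zero. Then $k_b''=p_b-\id$ in the sense of
distributions. Define
\begin{equation}\label{eq:mu}
\mu_b=\id-p_b+k_b,\qquad0<b\le1 .
\end{equation}
The Fourier transform of $\mu_b$ is
$(1-\E[\e^{-\sigma^2b^2\tau t^2/2}])(1+t^{-2})$, with the value $\sigma^2b^2/2$ at
$t=0$. It has no zeros. We use Wiener's lemma with polynomial weights \cite{GRS}.
It states that if $m\in L^1((1+|x|)^N\dd x)$ and $1+\hat m$ has no real zeros,
then $\id+m$ has a convolution inverse $\id+m'$ with $m'$ in the same space. Thus
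$\mu_b$ is invertible. Further, $b\mapsto\mu_b$ is continuous on $(0,1]$ in the
weighted norm.

We treat $x\to+\infty$; the other side is symmetric. Write $\mu=\mu_{b_+}$ and
$k=k_{b_+}$. Let $\bar w=w+K|x|/2$, $J_b=P_b\bar w-\bar w$ and $e=J_{b_+}$. These
functions are bounded and uniformly continuous. From
$\mu*(p_b-\id)=\mu_b*(p_{b_+}-\id)$, we get
\begin{equation}\label{eq:conv}
J_b=\mu^{-1}*\mu_b*e,\qquad(k*\bar w)''=e,\qquad
\bar w=\mu^{-1}*(k*\bar w-e).
\end{equation}
Since $\E|x+\sigma bZ|-|x|=O(\br x^{-N})$, equations \eqref{eq:cell} and
\eqref{eq:c} give, for $x>0$,
\begin{equation}\label{eq:ebounds}
e(x)\ge-C\br x^{-N},\qquad
c_+(b^\circ(x))+J_{b^\circ(x)}(x)\le C\br x^{-N}.
\end{equation}
The primitive $k'*\bar w$ of $e$ is bounded. By the first inequality in
\eqref{eq:ebounds}, $e$ is therefore integrable on $(0,\infty)$. Being uniformly
continuous, it tends to zero at $+\infty$. By \eqref{eq:conv}, $J_b(x)\to0$
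uniformly in $b\in[b_0,1]$. The second inequality in \eqref{eq:ebounds} now shows
that $b^\circ(x)\to b_+$. Moreover,
\[
|e(x)|\le C\br x^{-N}+\bigl|\bigl(\mu^{-1}*(\mu_{b^\circ(x)}-\mu)*e\bigr)(x)\bigr|,
\qquad x>0 .
\]
The weighted norm of the kernel on the right is at most $1/2$ for all $x$ beyond
some $x_2$. For $\iota>0$, let $\pi(x)=\iota+(1+x^+)^{-N}$ and
$\Xi=\sup|e|/\pi<\infty$. We have $\pi(x-t)\le(1+|t|)^N\pi(x)$. Treating
$x\le x_2$ and $x>x_2$ separately, we obtain $\Xi\le C+\Xi/2$, with $C$
independent of $\iota$. Letting $\iota\to0$ gives $e(x)=O(x^{-N})$ as
$x\to+\infty$.

The bounded function $k*\bar w$ thus has second derivative $O(x^{-N})$, so it
equals a constant plus $O(x^{2-N})$. By the last identity in \eqref{eq:conv}, the
same holds for $\bar w$. Since $N$ is arbitrary, the proof is complete.
\end{proof}

\end{document}
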